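\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{lmodern, amsmath, amssymb, amsthm, enumerate, natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Asymptotic Exogeneity of Market Prices in Panel Data on Individual Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a panel of individual purchases can be analyzed as if prices were exogenous, although they clear markets. We consider nonparametric, nonseparable demand and random coefficient discrete choice, with several goods, state dependence, and nonlinear supply. For $N$ consumers observed over $T$ periods in markets of size $M$, we find that the squared Hellinger distance between the distribution of the data and its counterpart with exogenous prices is $O(NT/M^2)$. The main conditions are that idiosyncratic preferences are independent across consumers and of supply, and that supply shocks have a smooth density. All estimators, tests, and confidence sets therefore keep their exogenous-price limit distributions when $NT=o(M^2)$, and moment estimators have simultaneity bias $O(1/M)$ however large the sample. Moon and Newey obtained this bias rate for least squares with linear demand and supply. We show that the threshold and the rate are both sharp.
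\end{abstract}

\section{Introduction}

Studies of demand based on household panels often control for individual effects and then take prices as given. Yet prices are set in markets to which the sampled households belong. In this paper we determine how much this simultaneity can matter. We find that the entire panel is distributed almost as if prices were exogenous whenever the number of observations $NT$ is small relative to the \emph{square} of the number $M$ of consumers in a market. The sample may be much larger than a market, and it may contain every consumer in one.

Our starting point is \citet{mn}. They study one good, linear supply, and demand that is linear with a constant or random slope. They show that when idiosyncratic preferences are orthogonal to supply shocks and to each other, the probability limit of least squares is within $O(1/M)$ of the true slope or its mean. They leave general demand and supply to future work. They also conjecture that the individual-specific regressions of \citet{chn} and the logit methods of \citet{dgo} and \citet{llq} are approximately correct.

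We improve on their results in three ways. First, the model has no parametric form. It allows several goods, corner solutions or discrete choice, habits, individual and time effects, and supply that is nonlinear and nonseparable in its shock. Second, the conclusion is a finite-sample bound on the distribution of all the data. It applies to every estimator, covers inference as well as bias, and confirms both conjectures under our conditions for a fixed number of goods. Third, we give matching lower bounds. The condition $NT=o(M^2)$ cannot be weakened, and over a much wider range of sample sizes no estimator can avoid an error of order $1/M$.

Two of our conditions are stronger than those of \citet{mn}. We assume independence where they assume zero covariance, and we show that with nonlinear supply zero covariance can leave a bias of order $M^{-1/2}$. We also assume that supply shocks have a smooth density. The bound on distributions fails if this is dropped, but we show that in static models the $1/M$ rate for smooth moments, including those of least squares, survives.

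Several other literatures bear on the question. \citet{kennan} showed that disaggregation does not remove simultaneity bias when demand shocks have a common component. That remains true here. Common shocks that are not controlled for call for instruments \citep{blp} or covariance restrictions \citep{mm}. \citet{cdghn} estimate nonseparable demand from panel data and appeal to \citet{mn} for the smallness of price endogeneity. Our results supply that justification for nonseparable models.

In economic theory, \citet{flp} and \citet{as} show that in the presence of noise most individuals have little influence on an aggregate outcome. Our method is closer to work in learning theory. \citet{raginsky} and \citet{fs} bound the mutual information between the inputs and output of an algorithm by summing the effects of single inputs. We use a Hellinger version of their idea, based on the inequality of \citet{es}, together with a chain rule of \citet{fhqr} that builds on \citet{jayram}. A leave-one-out price also appears in the proof of Theorem 4 of \citet{mn}. The main new step is to show that one consumer changes the distribution of equilibrium outcomes by $O(M^{-2})$ in squared Hellinger distance. This holds even under discrete choice, where she can be the marginal buyer with probability of order $1/M$.

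Section \ref{sec:cont} treats nonseparable demand for divisible goods and Section \ref{sec:disc} treats discrete choice. Section \ref{sec:est} draws the consequences for estimation and inference. Section \ref{sec:lin} returns to the linear model to show that the results are sharp. The Appendix contains the proofs.

\section{A Nonseparable Demand Model for Panel Data}\label{sec:cont}

In this section we describe a market for divisible goods and compare the data it generates with data in which prices are exogenous.

There are $J$ goods and finitely many markets $m$, each with $M$ consumers. A fixed set of $N$ consumers, divided among the markets in any way, is followed over periods $t=1,\dots,T$. We observe their purchases $q_{it}\in\R^J$ and the prices $p_{mt}\in\R^J$. Random elements take values in standard Borel spaces and all maps are measurable. We write $|\cdot|$ for the Euclidean norm and the associated operator norm.

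Let $W$ collect the individual effects, time effects, covariates, and persistent supply conditions, whether observed or not. Its components may depend on each other in any way. Let $\zeta_i$ be the whole time path of the idiosyncratic preferences of consumer $i$, with unrestricted dimension and serial dependence. Her demand is
\[
q_{it}=g_{it}(p_{mt}),
\]
where the function $g_{it}$ is determined by $W$, $\zeta_i$, earlier prices in her market, and her own earlier purchases. Supply is a relation between price, average quantity, and a transitory shock $\varepsilon_{mt}\in\R^J$:
\begin{equation}\label{eq:eq}
\Psi_{mt}(p_{mt},\bar q_{mt})=\varepsilon_{mt},\qquad \bar q_{mt}=\frac1M\sum_{j\in m}g_{jt}(p_{mt}).
\end{equation}
The function $\Psi_{mt}:\R^{2J}\to\R^J$ is determined by $W$ and earlier prices in the market. Linear supply is the case $\Psi(p,q)=q-\gamma-\delta p$. We suppose that \eqref{eq:eq} has a solution. If it has several, one is selected by any rule based on $W$ and on that market's history, current schedules, and current shocks.

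Fix a constant $B\ge1$. Call a density $f$ \emph{regular} if, for every $z$, $\sqrt f$ is Lipschitz on the closed unit ball around $z$ with some constant $\ell(z)<\infty$, and
\[
\int(1+|z|^2)\bar f(z)\,dz\le B,\qquad\text{for }\bar f\equiv(\sqrt f+\ell)^2 .
\]
Normal, logistic, and Type I extreme value densities, and their products, are regular for large enough $B$. So is any compactly supported density with a Lipschitz square root.

The central condition concerns the shocks.

\begin{assumption}\label{a:ind}
Conditional on $W$: (i) the $\zeta_i$ of all consumers and the $\varepsilon_{mt}$ of all markets and periods are mutually independent; (ii) each $\varepsilon_{mt}$ has a regular density.
\end{assumption}

Supply can be serially correlated, and correlated with individual effects, through $W$. A random coefficient may be placed in $\zeta_i$ if it is independent across consumers and of supply. Otherwise it belongs in $W$.

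For the next condition, define the \emph{market without $i$ at shock $x$} by deleting consumer $i$ from the sum in \eqref{eq:eq}, keeping the divisor $M$, and replacing $\varepsilon_{mt}$ with $x$.

\begin{assumption}\label{a:sup}
\begin{enumerate}[(i)]
\item $\Psi_{mt}(p,q)$ is differentiable in $q$, and $\partial_q\Psi_{mt}$ is bounded by $B$ and $B$-Lipschitz in $(p,q)$.
\item For each sampled $i$ and each $t$, the following holds with probability at least $1-B/M^2$. At every $x\in\R^J$ the market without $i$ has exactly one equilibrium pair $(p,\bar q)=(\rho(x),\chi(x))$, and this pair is $B$-Lipschitz in $x$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:cont}
Each $g_{it}$ is Lipschitz, and its least Lipschitz constant $L_{it}$ satisfies $E[L_{it}^2+|q_{it}|^2]\le B$.
\end{assumption}

In the linear model, Assumption \ref{a:sup}(ii) asks that the slopes of market demand and supply be separated. Theorem \ref{t:prim} below gives sufficient conditions for nonlinear models. Assumption \ref{a:cont} permits kinks, and hence zero purchases.

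Let $P$ be the joint distribution of $W$, all prices, and the sampled purchases. We compare it with a distribution $P^*$ constructed as follows. Keep $W$ and the prices. Give each sampled consumer new idiosyncratic preferences, drawn independently from their distribution given $W$, and record what she buys as she faces those prices in sequence. Under $P^*$ the demand model and the distribution of prices are unchanged, but idiosyncratic preferences are independent of the whole price path given $W$. This is the strict exogeneity that panel methods assume. The comparison isolates simultaneity, since the researcher must control for $W$ under both distributions.

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance.

\begin{theorem}\label{t:cont}
Under Assumptions \ref{a:ind}, \ref{a:sup}, and \ref{a:cont} there is a constant $C$, depending only on $B$ and $J$, such that for all $N$, $T$, and $M$,
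\[
H^2(P,P^*)\le C\,\frac{NT}{M^2}.
\]
\end{theorem}

To the rest of the market, one consumer's purchase looks like a change of order $1/M$ in the supply shock. With a smooth density such a change costs $O(M^{-2})$ in squared Hellinger distance. The proof shows that these costs add up, to within a constant factor, over periods and over consumers who share a price. Treating $N$ consumers from one market as a single shift of order $N/M$ would give only $N^2T/M^2$.

\section{A Discrete Choice Demand Model for Panel Data}\label{sec:disc}

In this section we obtain the same bound when individual demand jumps with price. We then give primitive conditions for Assumption \ref{a:sup}(ii) in both models.

Each consumer now chooses among distinct bundles $b_0,\dots,b_K\in\R^J$ with $|b_k|\le B$. Bundle $k$ gives utility
\[
v_{itk}(p)+\eta_{itk},
\]
where the functions $v_{itk}$ are determined by $W$, $\zeta_i$, earlier prices in her market, and her own earlier purchases.

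\begin{assumption}\label{a:disc}
\begin{enumerate}[(i)]
\item Conditional on $W$, the vectors $\eta_{it}\in\R^{K+1}$ have regular densities and are independent of each other and of the variables in Assumption \ref{a:ind}(i).
\item The functions $v_{it0},\dots,v_{itK}$ are Lipschitz, and their least common Lipschitz constant $L_{it}$ satisfies $E[L_{it}^2]\le B$.
\end{enumerate}
\end{assumption}

This includes logit and probit models with fixed effects, random coefficients, and lagged choices. Serially correlated tastes enter through $\zeta_i$.

With indivisible goods, market clearing may require rationing those who are indifferent. An equilibrium is a price and a probability vector $\lambda_{jt}$ over the utility-maximizing bundles of each consumer $j$, such that \eqref{eq:eq} holds with $\sum_k\lambda_{jtk}b_k$ in place of $g_{jt}(p_{mt})$. If several sets of lotteries support the same pair $(p,\bar q)$, we use the one minimizing $\sum_j|\lambda_{jt}|^2$. Purchases $q_{it}$ are drawn independently from these lotteries. The same conventions define the market without $i$. In constructing $P^*$, both $\zeta_i$ and the $\eta_{it}$ are redrawn.

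\begin{theorem}\label{t:disc}
Under Assumptions \ref{a:ind}, \ref{a:sup}, and \ref{a:disc} there is a constant $C$, depending only on $B$, $J$, and $K$, such that for all $N$, $T$, and $M$,
\[
H^2(P,P^*)\le C\,\frac{NT}{M^2}.
\]
\end{theorem}

This does not follow from Theorem \ref{t:cont} by approximation. The price can settle exactly at a given consumer's point of indifference with probability of order $1/M$, which never happens with exogenous prices. If $\eta_{it}$ were observed, one observation would then contribute at least order $1/M$ to $H^2$. The rate $M^{-2}$ is restored because only the choice is observed. We show that marginal buyers change the square root of each choice probability by only $O(1/M)$, and no lower bound on choice probabilities is needed.

\begin{theorem}\label{t:prim}
Fix $i$, $t$, and a realization of the schedules in either model. Suppose that $\Psi(p,q)=x$ if and only if $q=S(p,x)$, where $S$ is $B_0$-Lipschitz. Suppose also that one of the following holds for some $c_0>0$.
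\begin{enumerate}[(a)]
\item There are numbers $\delta$ and $\beta_j$ with $\delta-M^{-1}\sum_{j\ne i}\beta_j\ge c_0$ such that
\[
(S(p,x)-S(p',x))\cdot(p-p')\ge\delta|p-p'|^2,\qquad (a-a')\cdot(p-p')\le\beta_j|p-p'|^2
\]
for all $x,p,p'$ and all (mean) bundles $a,a'$ that consumer $j$ demands at $p,p'$.
\item The bundles are $b_0=0$ and the $J$ unit vectors, and each $v_{jt0}$ is constant. For $k\ge1$, the functions $v_{jtk}$ and $S_k$ depend on $p$ only through $p_k$, each $v_{jtk}$ is strictly decreasing, and $S_k$ has slope at least $c_0$.
\end{enumerate}
Then the market without $i$ has exactly one equilibrium pair at every $x$, and this pair is Lipschitz in $x$ with a constant depending only on $B_0$, $c_0$, and $J$.
\end{theorem}

Part (a) covers quasilinear discrete choice, for which $\beta_j=0$. It covers divisible goods in fixed supply when average demand is strongly decreasing. It also covers linear demand with i.i.d.\ slopes that have four moments and mean below $\delta$, because Markov's inequality then bounds the probability of failure by $O(M^{-2})$. Part (b) allows income effects in discrete choice.

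\section{Estimation and Inference with Market Prices}\label{sec:est}

In this section we translate the two bounds into statements about estimators. Let $E^*$ denote expectation under $P^*$.

\begin{theorem}\label{t:est}
Suppose the assumptions of Theorem \ref{t:cont} or Theorem \ref{t:disc} hold. Then the following are true with a constant $C$ depending only on $B$, $J$, and $K$.
\begin{enumerate}[(i)]
\item For every event $A$, $|P(A)-P^*(A)|\le C\sqrt{NT}/M$.
\item For every square-integrable function $\varphi$ of $W$, the prices, and the purchases of one sampled consumer,
\[
|E\varphi-E^*\varphi|\le \frac{C\sqrt T}{M}\,\big(E|\varphi|^2+E^*|\varphi|^2\big)^{1/2}.
\]
\item Let $N\to\infty$ with $M$ and $T$ fixed. Let $\hat\theta$ minimize $|\hat\psi(\theta)|$, where $\hat\psi=N^{-1}\sum_i\psi_i$ and $\psi_i(\theta)$ is a function as in (ii) for consumer $i$. Suppose that $\sup_\theta|\hat\psi(\theta)-E\hat\psi(\theta)|=o_p(1)$ under $P$ and that, for constants $c,s>0$ and all $\theta$,
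\[
E^*\hat\psi(\theta_0)=0,\qquad |E^*\hat\psi(\theta)|\ge c|\theta-\theta_0|,\qquad E|\psi_i(\theta)|^2+E^*|\psi_i(\theta)|^2\le s^2 .
\]
Then under $P$,
\[
|\hat\theta-\theta_0|\le \frac{Cs\sqrt T}{cM}+o_p(1).
\]
\end{enumerate}
\end{theorem}

When $NT=o(M^2)$, part (i) carries every rate of convergence in probability, limit distribution, and limiting coverage probability from $P^*$ to $P$. The bound is uniform over all models with the same $B$, $J$, and $K$. It applies to a census of a single market as long as $T=o(M)$. In this sense the conjectures of \citet{mn} are correct: individual-specific regressions and panel logit estimators inherit the limit theory they have with exogenous prices.

Parts (ii) and (iii) put no upper limit on $N$. For example, let $\varphi=\hat\beta_i-\beta_i$ be the error of an individual-specific estimator, with $\beta_i$ in $W$ and mean square $O(1/T)$ under both distributions. Simultaneity then adds $O(1/M)$ to the bias of the average of the $\hat\beta_i$, uniformly in $T$. In part (iii), $\psi_i$ may be the score of the conditional logit likelihood of \citet{chamberlain}, or a nonsmooth moment such as a quantile restriction.

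For smooth moments the supply shocks need not have a density. Let $z_i=(p_{mt},q_{it})_{t\le T}$, and let $z_i^*=(p_{mt},q^*_{it})_{t\le T}$ be its counterpart with redrawn preferences.

\begin{theorem}\label{t:nodens}
Suppose the assumptions of Theorem \ref{t:cont} or Theorem \ref{t:disc} hold, except for Assumption \ref{a:ind}(ii). Suppose that demand and supply do not depend on earlier prices or purchases, and that $L_{it}$, $p_{mt}$, $q_{it}$, and $q_{it}^*$ have fourth moments at most $B$. If $|\varphi(z)-\varphi(z')|\le(1+|z|+|z'|)|z-z'|$ for all $z,z'$, then
\[
|E\varphi(z_i)-E\varphi(z_i^*)|\le C/M,
\]
where $C$ depends only on $B$, $J$, $K$, and $T$.
\end{theorem}

The condition on $\varphi$ admits all quadratic functions after rescaling, and $T$ need only count the periods that enter $\varphi$. In the linear model, $\Delta p_{mt}(\Delta q_{it}-\beta\Delta p_{mt})$ has mean zero under $P^*$. This choice of $\varphi$ recovers, for independent shocks, the rate in Theorem 1 of \citet{mn}.

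\section{A Linear Demand Model Attaining the Bounds}\label{sec:lin}

In this section we show that the rates above cannot be improved even with linear demand and supply and normal shocks.

Sample $n\le M$ consumers from each of $N/n$ markets. For $\kappa\in\{1/4,1/2\}$, let
\begin{equation}\label{eq:lin}
q_{it}=\beta p_{mt}+\zeta_{it},\qquad \bar q_{mt}=\delta p_{mt}+\varepsilon_{mt},\qquad \beta=-1-\frac\kappa M,\qquad\delta=\beta+\frac1\kappa .
\end{equation}
All shocks are independent and normal with mean zero, $Var(\zeta_{it})=1$, and $Var(\varepsilon_{mt})=\kappa^{-2}-M^{-1}$. Since $-3/2\le\beta<0$ and $1/2\le\delta\le3$, Assumptions \ref{a:ind}--\ref{a:cont} hold with an absolute constant $B$.

\begin{theorem}\label{t:lower}
In model \eqref{eq:lin}:
\begin{enumerate}[(i)]
\item $H^2(P,P^*)\ge2-2\exp\{-\kappa^2NT/(8M^2)\}$.
\item If $nNT\le M^4$, then every estimator $\hat\beta$ has $P(|\hat\beta-\beta|\ge1/(8M))\ge0.45$ for at least one of the two values of $\kappa$.
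\end{enumerate}
\end{theorem}

By part (i) and Theorem \ref{t:cont}, in this model $H(P,P^*)\to0$ if and only if $NT/M^2\to0$. Part (ii) shows that the error of order $1/M$ is not a defect of least squares. When $M^2\ll NT\le M^4/n$ it dominates the sampling error $(NT)^{-1/2}$, and no bias correction based on the panel can remove it, even with $M$ known.

Two variations show the role of Assumption \ref{a:ind}. First, set $\varepsilon_{mt}=0$ in \eqref{eq:lin}. The correlation of $p_{mt}$ and $\zeta_{it}$ becomes $M^{-1/2}$, and the calculation for part (i) gives $H^2\ge2-2e^{-1/(8M)}$ when $N=T=1$. Thus Assumption \ref{a:ind}(ii) cannot be deleted from Theorem \ref{t:cont}.

Second, zero covariance cannot replace independence. In each period draw independent standard normal variables $\varepsilon,u_1,\dots,u_M$. Let $\xi$ be $|\varepsilon|$ standardized to mean zero and variance one, and put $\zeta_i=u_i-\bar u+\xi/\sqrt M$. The $\zeta_i$ have unit variance and are uncorrelated with each other and with $\varepsilon$. With demand $q_i=-p+\zeta_i$ and supply $\bar q=\max(p,0)+\varepsilon$, the price is $p=r(\xi/\sqrt M-\varepsilon)$, where $r(z)=(3z-|z|)/4$. Since $r$ is Lipschitz,
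\[
Cov(p,\zeta_i)=\frac{E[\xi\, r(-\varepsilon)]}{\sqrt M}+O(1/M)=-\frac{\sqrt{Var|\varepsilon|}}{4\sqrt M}+O(1/M).
\]
Least squares, in levels or differences, then has bias of order $M^{-1/2}$.

\section{Conclusion}

We have bounded the effect of market clearing on the distribution of a consumer panel, for nonseparable demand and for discrete choice. With independent idiosyncratic preferences and smooth supply shocks, simultaneity can be ignored in estimation and inference when $NT=o(M^2)$. In larger samples it leaves a bias of order at most $1/M$ in moment estimators. Neither statement can be improved in general.

Our constants depend on the numbers of goods and bundles, so the results do not cover demand systems that grow with the sample. Assumption \ref{a:sup}(ii) also excludes purely discrete demand facing perfectly inelastic supply, where the price jumps with the supply shock. Both cases remain open.

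{\small\singlespacing
\begin{thebibliography}{99}

\bibitem[Al-Najjar and Smorodinsky(2000)]{as}
Al-Najjar, N. I. and R. Smorodinsky (2000). Pivotal players and the characterization of influence. \emph{Journal of Economic Theory} 92, 318--342.

\bibitem[Berry, Levinsohn, and Pakes(1995)]{blp}
Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63, 841--890.

\bibitem[Bousquet and Elisseeff(2002)]{be}
Bousquet, O. and A. Elisseeff (2002). Stability and generalization. \emph{Journal of Machine Learning Research} 2, 499--526.

\bibitem[Chamberlain(1980)]{chamberlain}
Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies} 47, 225--238.

\bibitem[Chernozhukov et al.(2026)]{cdghn}
Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman, and W. K. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

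\bibitem[Chernozhukov, Hausman, and Newey(2019)]{chn}
Chernozhukov, V., J. A. Hausman, and W. K. Newey (2019). Demand analysis with many prices. NBER Working Paper 26424.

\bibitem[Dubois, Griffith, and O'Connell(2020)]{dgo}
Dubois, P., R. Griffith, and M. O'Connell (2020). How well targeted are soda taxes? \emph{American Economic Review} 110, 3661--3704.

\bibitem[Efron and Stein(1981)]{es}
Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem[Evans and Gariepy(1992)]{eg}
Evans, L. C. and R. F. Gariepy (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Feldman and Steinke(2018)]{fs}
Feldman, V. and T. Steinke (2018). Calibrating noise to variance in adaptive data analysis. \emph{Conference on Learning Theory}. arXiv:1712.07196.

\bibitem[Foster et al.(2024)]{fhqr}
Foster, D. J., Y. Han, J. Qian, and A. Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. \emph{Advances in Neural Information Processing Systems} 37. arXiv:2404.10122.

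\bibitem[Foster and Rakhlin(2023)]{fr}
Foster, D. J. and A. Rakhlin (2023). Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

\bibitem[Fudenberg, Levine, and Pesendorfer(1998)]{flp}
Fudenberg, D., D. Levine, and W. Pesendorfer (1998). When are nonanonymous players negligible? \emph{Journal of Economic Theory} 79, 46--71.

\bibitem[Jayram(2009)]{jayram}
Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 562--573.

\bibitem[Kennan(1989)]{kennan}
Kennan, J. (1989). Simultaneous equations bias in disaggregated econometric models. \emph{Review of Economic Studies} 56, 151--156.

\bibitem[Lanier, Large, and Quah(2023)]{llq}
Lanier, J., J. Large, and J. Quah (2023). Estimating very large demand systems. INET Oxford Working Paper 2023-01.

\bibitem[MacKay and Miller(2025)]{mm}
MacKay, A. and N. H. Miller (2025). Estimating models of supply and demand: Instruments and covariance restrictions. \emph{American Economic Journal: Microeconomics} 17, 238--281.

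\bibitem[Moon and Newey(2026)]{mn}
Moon, S. and W. K. Newey (2026). Panel data estimation of individual demand in markets with many consumers. arXiv:2606.11047.

\bibitem[Raginsky et al.(2016)]{raginsky}
Raginsky, M., A. Rakhlin, M. Tsao, Y. Wu, and A. Xu (2016). Information-theoretic analysis of stability and bias of learning algorithms. \emph{IEEE Information Theory Workshop}, 26--30.

\end{thebibliography}
}

\appendix
\section{Appendix}

Throughout, $C$ is a constant that depends only on $B$, $J$, and $K$ and may change from line to line.

\subsection*{Preliminary Results}

We use the following standard facts. The distance $H$ is a metric on finite measures, it does not increase when the same randomized map is applied to both arguments, and $H^2$ is jointly convex. For probability measures, $H^2\le2\,TV\le2\min(1,H)$, where $TV$ is total variation distance.

We also use two published results. The first is Lemma D.2 of \citet{fhqr}. If $\mu$ and $\nu$ are distributions of a finite sequence, and $\mu_t,\nu_t$ are the conditional distributions of its $t$th term given the earlier terms, then
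\begin{equation}\label{eq:chain}
H^2(\mu,\nu)\le7\,E_\mu\sum_tH^2(\mu_t,\nu_t).
\end{equation}
The second is the area formula \citep[Section 3.3]{eg}. For measurable $D\subset\R^d$, Lipschitz $\Phi:D\to\R^d$, and measurable $\psi\ge0$,
\begin{equation}\label{eq:area}
\int_{\Phi(D)}\psi\le\int_D(\psi\circ\Phi)\,|\det\Phi'|,
\end{equation}
with equality if $\Phi$ is injective.

\begin{lemma}\label{l:es}
Let $\mu$ be a distribution on a product of $N$ spaces, and let $\pi=\pi_1\otimes\dots\otimes\pi_N$. For each $i$, let $\nu_i$ be a distribution under which coordinate $i$ has distribution $\pi_i$ and is independent of the rest. Then $H^2(\mu,\pi)\le2\sum_iH^2(\mu,\nu_i)$.
\end{lemma}

\begin{proof}
First let the spaces be finite, and regard $v=\sqrt\mu$ as a Euclidean unit vector. Let $\Pi_i$ be the orthogonal projection onto vectors of the form $\sqrt{\pi_i(z_i)}\,u(z_{-i})$. These projections commute, and their product is the projection onto the line through $\sqrt\pi$. Commuting orthogonal projections satisfy $I-\Pi_1\cdots\Pi_N\le\sum_i(I-\Pi_i)$. With $\alpha=v\cdot\sqrt\pi\in[0,1]$,
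\[
H^2(\mu,\pi)=2(1-\alpha)\le2(1-\alpha^2)=2|v-\Pi_1\cdots\Pi_Nv|^2\le2\sum_i|v-\Pi_iv|^2 .
\]
Since $\sqrt{\nu_i}$ is in the range of $\Pi_i$, we have $|v-\Pi_iv|\le H(\mu,\nu_i)$.

For general spaces, apply this to products of increasing finite partitions that generate the $\sigma$-fields. Restriction to a partition does not increase $H(\mu,\nu_i)$. The restricted value of $H(\mu,\pi)$ tends to the unrestricted one, by martingale convergence of the bounded densities with respect to $\mu+\pi$.
\end{proof}

We next reduce the problem to one consumer and one period. Fix a sampled $i$ and a period $t$. Let $\mathcal F_{it}$ be generated by $W$, all the $\zeta_j$, all earlier prices and purchases, and, under discrete choice, the $\eta_{jt}$ with $j\ne i$. The event $\mathcal G_{it}$ described in Assumption \ref{a:sup}(ii), the maps $\rho$, $\chi$, and $\Psi$, and the functions $g_{it}$ or $v_{itk}$ are determined by $\mathcal F_{it}$. Given $\mathcal F_{it}$, the shocks $\varepsilon_{mt}$ and $\eta_{it}$ are independent and have their distributions given $W$.

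Work on $\mathcal G_{it}$ and drop subscripts. Let $a$ be the purchase of consumer $i$, or the mean of her lottery under discrete choice, and define
\[
X=\Psi(p,\bar q-a/M),\qquad\Theta(x,u)=\Psi(\rho(x),\chi(x)+u).
\]
The pair $(p,\bar q-a/M)$ is an equilibrium of the market without $i$ at shock $X$. By uniqueness it equals $(\rho(X),\chi(X))$, so
\begin{equation}\label{eq:fix}
p=\rho(X),\qquad\varepsilon=\Theta(X,a/M).
\end{equation}
Because $\Theta(x,u)-x=\int_0^1\partial_q\Psi(\rho(x),\chi(x)+su)\,u\,ds$, Assumption \ref{a:sup} gives
\begin{equation}\label{eq:theta}
\begin{gathered}
|\Theta(x,u)-x|\le B|u|,\qquad|\Theta(x,u)-\Theta(x,u')|\le B|u-u'|,\\
x\mapsto\Theta(x,u)-x\ \text{ is $B^2|u|$-Lipschitz}.
\end{gathered}
\end{equation}
Let $q^0$ be what consumer $i$ would buy at price $\rho(\varepsilon)$. Let $d_{it}$ be the Hellinger distance between the distributions of $(X,q_{it})$ and $(\varepsilon,q^0)$ given $\mathcal F_{it}$.

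\begin{lemma}\label{l:red}
In both models, $H^2(P,P^*)\le56\sum_{i=1}^N\sum_{t=1}^T\big(E[d_{it}^2\,1(\mathcal G_{it})]+2B/M^2\big)$.
\end{lemma}

\begin{proof}
Define an auxiliary economy in which $i$ does not affect prices. In each period, if $\mathcal G_{it}$ holds, the price and the other consumers' purchases are those of the market without $i$ at shock $\varepsilon_{mt}$. If it fails, the price is set to zero and the others buy what they demand at that price. In either case $i$ buys what she demands at the resulting price. Other markets operate as before. Let $Q_i$ be the distribution of $W$, prices, and sampled purchases in this economy.

Apply \eqref{eq:chain} to the sequence whose first term is $W$ together with all the $\zeta_j$, and whose later terms are all prices and purchases in each period. The first term has the same distribution in both economies. Given a common history, so do the current $\eta_{jt}$ for $j\ne i$, and by convexity we may condition on these as well.

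On $\mathcal G_{it}$, the actual price and the actual allocation to the other consumers are those of the market without $i$ at shock $X$. This includes their lotteries: a collection that minimizes $\sum_j|\lambda_j|^2$ given its total also minimizes $\sum_{j\ne i}|\lambda_j|^2$ given the total over $j\ne i$. Hence the outcomes of the period in the two economies are the same randomized function of $(X,q_{it})$ and of $(\varepsilon,q^0)$, respectively. Off $\mathcal G_{it}$ we use $H^2\le2$. The expectation in \eqref{eq:chain} is taken in the actual economy, so
\begin{equation}\label{eq:one}
H^2(P,Q_i)\le7\sum_t\big(E[d_{it}^2\,1(\mathcal G_{it})]+2B/M^2\big).
\end{equation}

Let $O$ consist of $W$ and all prices, and let $\pi_i(\cdot|O)$ be the conditional distribution of the purchase path of $i$ under $P^*$. Then $P^*$ has the same marginal $P_O$ as $P$, and conditional distribution $\otimes_i\pi_i(\cdot|O)$. In the auxiliary economy, prices and the others' purchases are independent of the preferences of $i$ given $W$. So under $Q_i(\cdot|O)$ her purchase path has distribution $\pi_i(\cdot|O)$ and is independent of the other paths. Choose a version of $Q_i(\cdot|O)$ with this property for every $O$, and let $\tilde Q_i$ combine it with the marginal $P_O$.

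Applying Lemma \ref{l:es} for each $O$ and integrating gives $H^2(P,P^*)\le2\sum_iH^2(P,\tilde Q_i)$. Finally, as in \citet[Lemma A.5]{fr},
\[
H(P,\tilde Q_i)\le H(P,Q_i)+H(Q_i,\tilde Q_i)=H(P,Q_i)+H(Q_{i,O},P_O)\le2H(P,Q_i).
\]
Together with \eqref{eq:one}, this proves the lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{t:cont}}

\begin{proof}
Condition on $\mathcal F_{it}$ and work on $\mathcal G_{it}$. Write $L=L_{it}$, let $f$ be the density of $\varepsilon$, and let $\gamma=g_{it}\circ\rho$, which is $BL$-Lipschitz. Since $q_{it}=a=\gamma(X)$ and $q^0=\gamma(\varepsilon)$, the quantity $d_{it}$ is the distance between the distributions of $X$ and $\varepsilon$. By Lemma \ref{l:red} and Assumption \ref{a:cont}, it suffices to show that
\begin{equation}\label{eq:goal1}
d_{it}^2\le C\,(L^2+E|a|^2)/M^2 .
\end{equation}
Put $c=1/(4B^2)$. If $L>cM$, then \eqref{eq:goal1} follows from $d_{it}^2\le2$. So suppose $L\le cM$.

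Let $\tilde\gamma$ be the projection of $\gamma$ onto the ball of radius $cM$ about zero, and let $F(x)=\Theta(x,\tilde\gamma(x)/M)$. By \eqref{eq:theta}, $F(x)-x$ has Lipschitz constant at most $B^2c+B^2L/M\le1/2$. Thus $F$ is a bi-Lipschitz bijection of $\R^J$. Also, for almost every $x$,
\[
|F(x)-x|\le B|\tilde\gamma(x)|/M\le1,\qquad|F'(x)-I|\le B^2(|\tilde\gamma(x)|+L)/M\le1/2 .
\]
By \eqref{eq:area}, $\tilde X=F^{-1}(\varepsilon)$ has density $\tilde f=(f\circ F)|\det F'|$. Regularity of $f$ and the last display give
\[
\big|\sqrt{\tilde f(x)}-\sqrt{f(x)}\big|\le\frac CM\big(|\gamma(x)|+L\big)\sqrt{\bar f(x)} .
\]
Since $|\gamma(x)|\le|\gamma(0)|+BL|x|$, it follows that $H^2(\tilde f,f)\le C(|\gamma(0)|^2+L^2)/M^2$. By \eqref{eq:fix} and \eqref{eq:theta},
\[
|\gamma(0)|\le|a|+BL|X|\le|a|+BL(|\varepsilon|+B|a|/M)\le2|a|+BL|\varepsilon|.
\]
Squaring and using $E|\varepsilon|^2\le B$ gives $|\gamma(0)|^2\le C(E|a|^2+L^2)$.

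If $|a|\le cM$, then \eqref{eq:fix} says that $F(X)=\varepsilon$, so $X=\tilde X$. The squared Hellinger distance between the distributions of $X$ and $\tilde X$ is therefore at most $2\Pr(|a|>cM)\le2E|a|^2/(cM)^2$. The triangle inequality yields \eqref{eq:goal1}.
\end{proof}

\subsection*{Proof of Theorem \ref{t:disc}}

\begin{proof}
Condition on $\mathcal F_{it}$, work on $\mathcal G_{it}$, and write $L=L_{it}$. By Lemma \ref{l:red} it suffices to show that $d_{it}\le C(1+L)/M$. We may assume $M\ge2B^3$, since otherwise this follows from $d_{it}^2\le2$.

Let $f$ and $h$ be the densities of $\varepsilon$ and $\eta=\eta_{it}$, with local Lipschitz bounds $\ell$ and $\ell_h$. We need two consequences of regularity. Splitting a shift into steps of length at most one gives
\begin{equation}\label{eq:shift}
\big\|\sqrt{h(\cdot+u)}-\sqrt h\big\|_{L^2}\le\sqrt B\,|u|\qquad\text{for every }u.
\end{equation}
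Also, for fixed $y$, any one or two of the differences $\eta_k-\eta_y$, $k\ne y$, have a joint density bounded by $B$. To see this, use $h(z)\le\bar h(z+u)$ in the integral that defines this density, and average over $u$ in the unit ball of the one or two coordinates $k$ concerned.

Let $w_k=v_{itk}\circ\rho$, which is $BL$-Lipschitz. Let $Y$ be the index of the bundle bought and $\lambda$ the lottery from which it is drawn. Define
\[
\pi_y(x,s)=\Pr\big(w_y(x)+\eta_y>w_k(x)+\eta_k+s\text{ for all }k\ne y\big),\qquad\pi_y(x)=\pi_y(x,0).
\]
The density of $(\varepsilon,q^0)$ at $(x,b_y)$ is $f(x)\pi_y(x)$.

Let $F_y(x)=\Theta(x,b_y/M)$. By \eqref{eq:theta}, $F_y(x)-x$ is bounded by $B^2/M\le1$ and has Lipschitz constant at most $B^3/M\le1/2$. So $F_y$ is a bi-Lipschitz bijection, and $F_y^{-1}(\varepsilon)$ has density $f_y=(f\circ F_y)|\det F_y'|$. Put $f^+=(\sqrt f+B^2\ell/M)^2$, so that $f(\Theta(x,u))\le f^+(x)$ whenever $|u|\le B/M$. Then
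\begin{equation}\label{eq:fy}
\big|\sqrt{f_y}-\sqrt f\big|+\big|\sqrt{f^+}-\sqrt f\big|\le C\sqrt{\bar f}/M .
\end{equation}
By \eqref{eq:fix} we also have $|X-\varepsilon|\le B^2/M$. We now bound the distribution of $(X,Y)$ according to the number of bundles in the support of $\lambda$.

\medskip\noindent\emph{One bundle.}
If $\lambda$ is concentrated on $y$, then $X=F_y^{-1}(\varepsilon)$ and $y$ is optimal at that point. As $\eta$ is independent of $\varepsilon$, the distribution of $X$ restricted to this event has density at most $f_y(x)\pi_y(x)$.

Conversely, put $s=4B^3L/M$, and suppose that $y$ beats every other bundle by more than $s$ at $x=F_y^{-1}(\varepsilon)$. Since $|X-x|\le2B^2/M$, utility differences at $X$ and at $x$ differ by at most $s$. So $y$ is the only optimal bundle at $X$, and \eqref{eq:fix} gives $X=x$. The density is therefore at least $f_y(x)\pi_y(x,s)$. Applying \eqref{eq:shift} to a shift of $\eta_y$ by $s$ gives
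\begin{equation}\label{eq:low}
\sqrt{\pi_y(x,s)}\ge\sqrt{\pi_y(x)}-\sqrt B\,s .
\end{equation}

\medskip\noindent\emph{Two bundles.}
Fix $y\ne k$ and the coordinates $\eta_{-k}$. For $x\in\R^J$ and $\theta\in(0,1)$ define
\[
\tau(x)=\eta_y+w_y(x)-w_k(x),\qquad\Phi(x,\theta)=\Big(\Theta\big(x,[(1-\theta)b_y+\theta b_k]/M\big),\ \tau(x)\Big).
\]
Let $D(x)$ be the set of $\eta_{-k}$ for which $y$ is optimal at $x$ among the bundles other than $k$. If $\lambda$ has support $\{y,k\}$, then $(\varepsilon,\eta_k)=\Phi(X,\lambda_k)$ and $\eta_{-k}\in D(X)$.

The map $\Phi$ is Lipschitz. In its derivative, the upper left $J\times J$ block has norm at most $3/2$, the last column has norm at most $2B^2/M$, the last row has norm at most $2BL$, and the lower right entry is zero. Expanding the determinant gives $|\det\Phi'|\le CL/M$. Apply \eqref{eq:area} and integrate over $\eta_{-k}$. For every Borel set $A$,
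\[
\Pr\big(X\in A,\ \operatorname{supp}\lambda=\{y,k\}\big)\le\frac{CL}M\int_Af^+(x)\int_{D(x)}h(\tau(x),\eta_{-k})\,d\eta_{-k}\,dx,
\]
where the first argument of $h$ is the $k$th coordinate.

For almost every $\eta_{-k}$, the function $h(\cdot,\eta_{-k})$ is integrable and locally Lipschitz, with derivative bounded by $2\sqrt h\,\ell_h$ almost everywhere. Its lower limit at $-\infty$ is zero, so
\[
h(\tau(x),\eta_{-k})\le2\int_{-\infty}^{\tau(x)}(\sqrt h\,\ell_h)(z,\eta_{-k})\,dz .
\]
When $z<\tau(x)$ and $\eta_{-k}\in D(x)$, bundle $y$ is optimal at $x$ among all bundles. By the Cauchy--Schwarz inequality, the inner integral over $D(x)$ is therefore at most $2\sqrt{B\pi_y(x)}$. Thus the distribution of $X$ restricted to $\operatorname{supp}\lambda=\{y,k\}$ has density at most $CLf^+\sqrt{\pi_y}/M$.

\medskip\noindent\emph{Three or more bundles.}
In this case three utilities are equal at $X$, so they are within $s$ of each other at $\varepsilon$. Two differences of the coordinates of $\eta$ then lie in intervals of length $2s$ determined by $\varepsilon$. Summing over triples of bundles, the probability of this case is at most $Cs^2\le CL^2/M^2$.

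\medskip
It remains to combine the cases. Let $r_y$ be the density of the distribution of $X$ restricted to the event that $Y=y$ and $\lambda$ has at most two support points. The first two cases show that it exists and that
\[
f_y\,\pi_y(\cdot,s)\le r_y\le f_y\pi_y+\frac{CL}Mf^+\sqrt{\pi_y}\le\max(f_y,f^+)\Big(\sqrt{\pi_y}+\frac{CL}M\Big)^2 .
\]
Taking square roots and using \eqref{eq:fy} and \eqref{eq:low},
\[
\big|\sqrt{r_y}-\sqrt{f\pi_y}\big|\le C(1+L)\sqrt{\bar f}/M .
\]
Square, integrate, and sum over $y$. This part of the distribution of $(X,q_{it})$ is then within Hellinger distance $C(1+L)/M$ of the distribution of $(\varepsilon,q^0)$. Adding the remaining part increases the distance by at most the square root of its mass, which is at most $CL/M$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:prim}}

\begin{proof}
Fix $x$, and let $Z(p)$ be the set of excess supplies $S(p,x)-\bar q$ in the market without $i$. This correspondence is upper hemicontinuous with nonempty, compact, convex values. Every $z\in Z(p)$ satisfies $z\cdot p\ge c_0|p|^2-c_1|p|$ for some finite $c_1$. Under (a) this follows by comparison with $p'=0$. Under (b) it follows from the slope of supply and the boundedness of demand.

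Take $R>c_1/c_0$. Apply Kakutani's theorem to
\[
(p,z)\mapsto\Big(\operatorname*{arg\,min}_{|\tilde p|\le R}z\cdot\tilde p\Big)\times Z(p)
\]
on the product of the ball of radius $R$ and a compact convex set containing its image under $Z$. A fixed point with $z\ne0$ would have $|p|=R$ and $z\cdot p<0$, which is impossible. So an equilibrium exists.

Let $(p,\bar q)$ and $(p',\bar q')$ be equilibria at $x$ and $x'$, so that $\bar q-\bar q'=S(p,x)-S(p',x')$. Under (a), taking the inner product with $p-p'$ gives $c_0|p-p'|^2\le B_0|x-x'|\,|p-p'|$.

Under (b), let $A=\{k\ge1:p_k>p_k'\}$. Moving from $p$ to $p'$ strictly raises the utility of every good in $A$ and weakly lowers that of every other option. A consumer who puts any weight on $A$ at $p$ therefore puts all her weight on $A$ at $p'$. So $\sum_{k\in A}(\bar q_k-\bar q'_k)\le0$, which gives $c_0\sum_{k\in A}(p_k-p_k')\le\sqrt JB_0|x-x'|$. Exchanging the two equilibria bounds the remaining coordinates.

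In both cases $|p-p'|\le2\sqrt JB_0|x-x'|/c_0$. Since $\bar q=S(p,x)$, uniqueness and the Lipschitz bound follow.
\end{proof}

\subsection*{Proof of Theorem \ref{t:est}}

\begin{proof}
Part (i) follows from $TV\le H$. For part (ii), let $P$ and $P^*$ refer to the sample consisting of the one consumer. By the Cauchy--Schwarz inequality,
\begin{align*}
|E\varphi-E^*\varphi|&\le\int|\varphi|\,\big|\sqrt{dP}-\sqrt{dP^*}\big|\,\big(\sqrt{dP}+\sqrt{dP^*}\big)\\
&\le H(P,P^*)\big(2E|\varphi|^2+2E^*|\varphi|^2\big)^{1/2}.
\end{align*}
Now use Theorem \ref{t:cont} or \ref{t:disc} with $N=1$.

For part (iii), part (ii) and uniform convergence give
\[
e_N\equiv\sup_\theta|\hat\psi(\theta)-E^*\hat\psi(\theta)|\le Cs\sqrt T/M+o_p(1).
\]
Hence $c|\hat\theta-\theta_0|\le|\hat\psi(\hat\theta)|+e_N\le|\hat\psi(\theta_0)|+e_N\le2e_N$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:nodens}}

\begin{proof}
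We use a stability argument of the kind in \citet{be}. Constants in this proof may also depend on $T$. Let $\mathcal G=\cap_t\mathcal G_{it}$. The fourth moments bound the second moment of $\varphi(z_i)-\varphi(z_i^*)$, so $\mathcal G^c$ contributes at most $C\Pr(\mathcal G^c)^{1/2}\le C/M$ to its expectation.

On $\mathcal G$, let $p^0_t=\rho(\varepsilon_{mt})$ be the price in the market without $i$. Equations \eqref{eq:fix} and \eqref{eq:theta} do not use a density, and they give $|p_{mt}-p_t^0|\le B^2|a_{it}|/M$. Let $z^0$ and $z^{0*}$ consist of the prices $p^0$ and the purchases made at those prices with the original and the redrawn preferences. Because the model is static, $\mathcal G$ and $p^0$ are independent of both draws given $W$. Thus $E[\varphi(z^0)1(\mathcal G)]=E[\varphi(z^{0*})1(\mathcal G)]$. It remains to show that
\begin{equation}\label{eq:stab}
E\big[|\varphi(z_i)-\varphi(z^0)|\,1(\mathcal G)\big]\le C/M,
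\end{equation}
and likewise for $z_i^*$ and $z^{0*}$.

With divisible goods, $|z_i-z^0|\le U\equiv C\sum_t(1+L_{it})|q_{it}|/M$, and $EU^2\le C/M^2$. Since $|\varphi(z_i)-\varphi(z^0)|\le(1+2|z_i|+U)U$, the Cauchy--Schwarz inequality gives \eqref{eq:stab}.

With discrete choice, $|p_{mt}-p^0_t|\le B^3/M$. The purchases at the two prices can differ only if two utilities at $p^0_t$ are within $2B^3L_{it}/M$ of each other. Given $W$, $\zeta_i$, $\mathcal G$, and $p^0$, this has probability at most $CL_{it}/M$, by the density bound following \eqref{eq:shift}. Bundles are bounded, so the left side of \eqref{eq:stab} is at most
\[
\frac CM\,E\Big[(1+|p^0|)\Big(1+\sum_tL_{it}\Big)1(\mathcal G)\Big]\le\frac CM .
\]

The same arguments apply to $z_i^*$ and $z^{0*}$, with $L_{it}$ replaced by the Lipschitz constant of the redrawn preferences, which has the same distribution.
\end{proof}

\subsection*{Proof of Theorem \ref{t:lower}}

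\begin{proof}
The data consist of $NT/n$ independent market-periods. In each of them $p=\kappa(\bar\zeta-\varepsilon)$, where $\bar\zeta$ is the average over all $M$ consumers. So $p$ is standard normal and $Cov(p,\zeta_i)=\kappa/M$.

For part (i), consider $p$ and $n^{-1/2}\sum_i(q_i-\beta p)$, summing over the $n$ sampled consumers. These are jointly normal with mean zero and unit variances. Their correlation is $r=\kappa\sqrt n/M$ under $P$ and zero under $P^*$. The affinity $\alpha=1-H^2/2$ of these two bivariate distributions satisfies
\[
\alpha^4=\frac{1-r^2}{(1-r^2/4)^2}\le\frac{(1-r^2/2)^2}{1-r^2/2}\le e^{-r^2/2}.
\]
Affinities multiply across independent observations, and passing to a statistic cannot increase $H$. Thus $H^2(P,P^*)\ge2-2\exp\{-NTr^2/(8n)\}$, which is the claim.

For part (ii), the vector with coordinates $q_i+p=\zeta_i-\kappa p/M$ is independent of $p$. It is normal with mean zero and covariance $I_n-(\kappa/M)^2\mathbf 1\mathbf 1'$. After a fixed rotation, the data distributions for the two values of $\kappa$ differ only in the variance $\sigma^2_\kappa=1-n\kappa^2/M^2\ge3/4$ of one independent coordinate. Put $\omega=\sigma^2_{1/4}/\sigma^2_{1/2}-1$, so that $0<\omega\le n/(4M^2)$. The Kullback--Leibler divergence between the two distributions of the panel is
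\[
\frac{NT}{2n}\big(\omega-\log(1+\omega)\big)\le\frac{NT\omega^2}{4n}\le\frac{nNT}{64M^4}\le\frac1{64}.
\]
By Pinsker's inequality, $TV\le128^{-1/2}<0.09$. The two values of $\beta$ differ by $1/(4M)$, so the events $|\hat\beta-\beta|<1/(8M)$ for the two values are disjoint. As in Le Cam's two-point method, the two error probabilities sum to at least $1-TV>0.9$, and one of them is at least $0.45$.
\end{proof}

\end{document}
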